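# Self-calibrating likelihoods for conditional moment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal likelihood with a flexible variance function gives valid and efficient Bayesian inference on regression coefficients even when the errors are not normal. This paper determines which moment restrictions admit such a likelihood. For an analytic moment function satisfying a nondegeneracy condition, a regular likelihood or additive loss with finitely many nuisance parameters per covariate value can have this property if and only if the moment functions span a finite dimensional space as the parameter varies. For a scalar moment function, the minimal number of nuisance parameters is found, and the only degenerate exception is the estimating equation of a mixture weight. A Bernstein–von Mises theorem under misspecification, proved for series priors, compact parameter sets and smooth nuisance functions, translates the characterization into statements about credible sets. Linear instrumental variables models admit such a likelihood. Power utility Euler equations and common robust regressions do not.

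*Keywords:* Conditional moment restrictions; Misspecification; Information equality; Maximum entropy; Semiparametric Bernstein–von Mises theorem; Semiparametric efficiency.

## 1. Introduction

A conditional moment restriction $E[\rho(Z,X,\beta_0)|X]=0$ does not supply a likelihood. For linear regression, Norets (2015) showed that a wrong likelihood can serve. If the errors are modeled as normal with a flexible variance function, the posterior of $\beta$ is asymptotically normal, is centered at an efficient estimator, and has the Chamberlain (1987) bound as its variance, whether or not the errors are normal. This is unusual. Misspecification typically shifts the pseudo true value and separates the posterior variance from the sampling variance (White, 1982; Kleijn and van der Vaart, 2012; Müller, 2013). Here one nuisance function prevents both problems. It is natural to ask whether a well chosen likelihood with a few more nuisance functions would do the same for any moment restriction.

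The main result of this paper, Theorem 2, answers this question. Say that $\rho$ has *finite rank* at $x$ if the components of $\rho(\cdot,x,\beta)$ span a finite dimensional space as $\beta$ varies. For analytic, nondegenerate $\rho$, finite rank is necessary and sufficient for the existence of a regular likelihood with the consistency and variance identities found by Norets. Necessity holds for any finite number of nuisance parameters, and for additive losses as well as likelihoods. It holds even if the identities are required only in an arbitrarily small neighborhood of one distribution. The theorem resembles the Pitman–Koopman–Darmois theorem, with valid inference under misspecification in the role of sufficiency.

For scalar $\rho$, the theorem also gives the exact number of nuisance functions needed and settles the degenerate case. Mean regression needs one function. Linear instrumental variables (IV) with an intercept and one continuous endogenous regressor needs four. No finite number suffices for a power utility Euler equation. Under smoothness, compactness and prior conditions, Theorem 3 gives an efficient Bernstein–von Mises theorem for maximum entropy likelihoods in finite rank models. Theorem 4 shows, under similar conditions, that a likelihood without the property fails under arbitrarily small misspecification.

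The closest earlier results concern pseudo maximum likelihood. Gourieroux et al. (1984) characterize the likelihoods that are consistent for conditional means and variances, and Komunjer (2005) does so for quantiles. Holly et al. (2011) use quartic exponential families to obtain efficiency in mean–variance models. The sufficiency part of Theorem 2 extends their idea and the maximum entropy motivation in Norets (2015); see also Sims (2010). Kent (1982) and Royall and Tsou (2003) study when likelihood ratios need adjustment under misspecification. The necessity proof starts from Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). Dimitriadis et al. (2020) combine that principle with symmetry of the Hessian to show that M-estimators of certain vector functionals are inefficient. The new difficulty here is that the loss may contain arbitrary auxiliary parameters, as in the elicitation complexity of Frongillo and Kash (2021).

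Other Bayesian approaches to moment restrictions use empirical likelihoods (Schennach, 2005; Chib et al., 2022) or a nonparametric conditional density (Pelenis, 2014; Walker, 2024). Calibration can also be built in through a sample weighting matrix or a tuned learning rate (Chernozhukov and Hong, 2003; Syring and Martin, 2019). Theorem 2 shows when some such departure from a parsimonious likelihood is unavoidable.

Sections 2 and 3 describe the data generating process (DGP) and the model. Section 4 gives the limit of the posterior. Section 5 contains the characterization, and Section 6 applies it. Section 7 concludes, and Section 8 contains the proofs.

## 2. Data generating process

The observations $(Z_i,X_i)$, $i=1,\dots,n$, are iid from $F_0$. The variable $Z$ takes values in a Borel subset $\mathcal Z$ of a Euclidean space, and $X$ has compact support $\mathcal X\subset\mathbb R^p$. A one-point $\mathcal X$ gives an unconditional model. The DGP satisfies
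$$E[\rho(Z,X,\beta_0)|X]=0. \tag{1}$$
Here $\rho$ is $\mathbb R^q$-valued and real analytic in $\beta$ on a connected open set $B\subset\mathbb R^d$. The function $\rho$ and its $\beta$-derivatives are jointly continuous. For each $(x,\beta)$, the components of $\rho$ are linearly independent functions of $z$.

Write $\dot\rho=\partial\rho/\partial\beta'$ and, at $\beta_0$,
$$G(x)=E[\dot\rho|X=x],\qquad \Omega(x)=E[\rho\rho'|X=x],\qquad I=E[G'\Omega^{-1}G].$$
The efficiency bound is $I^{-1}$. Define
$$W_x=\operatorname{span}\{\rho_a(\cdot,x,\beta),\ \rho_a(\cdot,x,\beta)\rho_c(\cdot,x,\beta):\ a,c\le q,\ \beta\in B\}.$$
Then $\rho$ has finite rank at $x$ exactly when $\dim W_x<\infty$.

## 3. Model, prior, and pseudo true parameter values

A *criterion* is a function $\ell(z,x,t)$, where $t=(\beta,\eta)$ and $\eta\in\mathbb R^k$. It may be a log density or a negative loss. It is called a *working likelihood* if $\ell=\log f$, where $f(\cdot|x,t)>0$ is a density with respect to a measure $\nu$ with support $\mathcal Z$ and
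$$\int\rho(z,x,\beta)f(z|x,\beta,\eta)\,d\nu(z)=0.$$
The gradients of $\ell$ in $\beta$ and $\eta$ are denoted by $s_\beta$ and $s_\eta$.

The nuisance parameter is allowed to depend on the covariates. For $t=(\beta,\eta(\cdot))$, let $\ell_t=\ell(Z,X,\beta,\eta(X))$. The posterior is proportional to $\exp\{\sum_i\ell_t(Z_i,X_i)\}\,d\Pi_n(t)$. The norm $\|\cdot\|$ is the $L_2$ norm under the law of $X$, and $c,C$ denote positive constants.

Fix compact convex sets $\mathcal B\subset B$ and $\mathcal E\subset\mathbb R^k$ with nonempty interiors, and let $\Theta=\mathcal B\times\mathcal E$. Let $V_n$ be a $K_n$-dimensional space of functions $\mathcal X\to\mathbb R^k$ such that
$$\|v\|_\infty\le C\sqrt{K_n}\,\|v\|\quad(v\in V_n),\qquad K_n\log n=o(\sqrt n).$$
Under $\Pi_n$, $\beta$ has a fixed continuous positive density on $\mathcal B$. Independently, $\eta$ has a Lebesgue density $\pi_n$ on $\{\eta\in V_n:\eta(\mathcal X)\subset\mathcal E\}$ with
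$$|\log\pi_n(\eta)-\log\pi_n(\tilde\eta)|\le CK_n\|\eta-\tilde\eta\|_\infty .$$
The uniform density qualifies. The support of $\Pi_n$ is denoted by $\Theta_n$.

A function is *approximable* if its uniform distance from $V_n$ is $o(n^{-1/4})$. For example, let $X$ have a density bounded away from zero on $[0,1]^p$. Take splines of fixed degree at least $p/2$ on a regular grid, with $K_n\asymp\sqrt n/\log^2n$. Then every function of Hölder order greater than $p/2$ is approximable. If $\mathcal X$ is finite, $V_n$ can consist of all functions.

A pseudo true value $t_*=(\beta_*,\eta_*(\cdot))$ maximizes the expected criterion. At $t_*$, let $H(x)=-E[\nabla_t^2\ell|X=x]$ and
$$\Gamma=H_{\beta\eta}H_{\eta\eta}^{-1},\qquad \psi=s_\beta-\Gamma s_\eta,\qquad A=E[H_{\beta\beta}-\Gamma H_{\eta\beta}],\qquad J=E[\psi\psi']. \tag{2}$$

## 4. Semiparametric Bernstein–von Mises theorem

**Theorem 1.** *For the prior of Section 3, assume the following.*

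1. *$\ell$ is three times continuously differentiable in $t$ near $\Theta$. Its derivatives of orders one to three are bounded on $\mathcal X\times\Theta$ by $M(z)\geq1$, and $E[M^2|X]$ is bounded.*
2. *$t_*$ takes values in a compact subset of the interior of $\Theta$, and $E(\ell_{t_*}-\ell_t)\ge c\|t-t_*\|^2$ for all $\beta\in\mathcal B$ and measurable $\eta:\mathcal X\to\mathcal E$.*
3. *$\eta_*$ and the rows of $\Gamma$ are approximable.*

*Then $A$ is positive definite and, with $\hat\beta=\beta_*+A^{-1}n^{-1}\sum_i\psi(Z_i,X_i)$,*
$$d_{TV}\big(\Pi_n[\sqrt n(\beta-\hat\beta)\,|\,\text{data}],\ N(0,A^{-1})\big)\to0\quad\text{in probability}.$$

The proof adapts the least favorable change of variables used by Severini and Wong (1992), Shen (2002) and Castillo (2012). Since $\sqrt n(\hat\beta-\beta_*)$ converges to $N(0,A^{-1}JA^{-1})$, the posterior is both valid and efficient precisely when
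$$\beta_*=\beta_0\qquad\text{and}\qquad A=J=I. \tag{3}$$

## 5. Characterization of calibrated models

### 5.1. Calibration

Condition (3) can be studied one covariate value at a time. In Sections 5.1 and 5.2, $x$ is fixed and omitted from the notation. For a distribution $P$ of $Z$, a subscript $P$ marks the quantities of Sections 2 and 3 computed under $P$ at a given $t$. The matrices $A_P,J_P,I_P$ may be singular, since one covariate value need not identify $\beta$.

Let $P_0$ have support $\mathcal Z$, with $E_0\rho(Z,\beta_0)=0$. Assume that $|\rho|^2+|\dot\rho|$ is bounded, for $\beta$ near $\beta_0$, by a $P_0$-square integrable function. A criterion is *regular* at $P_0$ and $t_0=(\beta_0,\eta_0)$ if:

- it is infinitely differentiable in $t$ near $t_0$, with derivatives continuous in $(z,t)$;
- its first and second derivatives have a square integrable bound near $t_0$;
- at $t_0$, $E_0s_\eta=0$, $H_{\eta\eta}$ is positive definite, and the components of $(\rho,s_\eta)$ are linearly independent.

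**Definition.** A regular criterion is *calibrated* if there is $\delta>0$ such that
$$E_Ps_\beta=0\qquad\text{and}\qquad A_P=J_P=I_P$$
whenever $|t-t_0|<\delta$, $\sup_z|dP/dP_0-1|<\delta$, $E_P\rho(Z,\beta)=0$ and $E_Ps_\eta(Z,t)=0$.

The last two conditions say that $\beta$ is the true value under $P$ and that $\eta$ solves its population first order condition.

**Lemma 1.** *(a) A regular criterion is calibrated if and only if, for all $z$ and all $t$ near $t_0$,*
$$s_\beta=\Lambda\rho+\Gamma s_\eta, \tag{4}$$
$$m_{aj}=b_{aj}'\rho+u_{aj}'s_\eta\quad(a\le q,\ j\le d),\qquad\text{where } m=\dot\rho+\rho\rho'\Lambda', \tag{5}$$
*for coefficients $\Lambda,\Gamma,b_{aj},u_{aj}$ that depend only on $t$. These coefficients are smooth.*

*(b) Suppose only that (4) holds near $t_0$. For $(P,t)$ as in the definition and $\delta$ small, $\Gamma_P=\Gamma$, $\psi=\Lambda\rho$, $A_P=-\Lambda G_P$, and*
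$$J_P-A_P=\Lambda E_Pm,\qquad J_P-2A_P+I_P=(E_Pm)'\Omega_P^{-1}(E_Pm). \tag{6}$$

If $A_P$ has rank $q$, so does $\Lambda$, and (6) shows that $A_P=J_P$ implies $A_P=I_P$. Thus, for a scalar moment function with $A_P\ne0$, or an exactly identified model with $A_P$ nonsingular, requiring efficiency adds nothing to requiring validity.

### 5.2. Necessary and sufficient condition

Call $\rho$ *nondegenerate* at $P_0$ if there is no $\gamma\ne0$ for which every entry of
$$\gamma'\big(\dot\rho-\rho\rho'\Omega_{P_0}^{-1}G_{P_0}\big),$$
evaluated at $\beta_0$, is a linear combination of the components of $\rho(\cdot,\beta_0)$. The condition is mild. It holds if there is one point $z$ at which $\rho=0$ and $\dot\rho$ has rank $q$. For $q=1$, it says that some entry of $\dot\rho$ is not in the span of $\rho$ and $\rho^2$.

**Theorem 2.** *If $\rho$ is nondegenerate at $P_0$, the following are equivalent.*

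*(i) Some regular criterion, with any finite $k$, is calibrated.*

*(ii) Some regular working likelihood is calibrated.*

*(iii) $\rho$ has finite rank.*

*Moreover, every calibrated criterion then satisfies*
$$W\subset\operatorname{span}\{\text{components of }\rho,\ \rho\rho',\ s_\eta\text{ at }t_0\}, \tag{7}$$
*so that $k\ge\dim W-q(q+3)/2$. A calibrated working likelihood exists with $k=\dim W-q-1$. In particular, for $q=1$ the minimal $k$ is $\dim W-2$.*

*If $q=1$ and nondegeneracy is not assumed, (i) and (ii) each hold if and only if $\rho$ has finite rank or, for $\beta$ near $\beta_0$,*
$$\rho(z,\beta)=\frac{a(\beta)\rho_0(z)}{1+\omega(\beta)\rho_0(z)}. \tag{8}$$
*Here $\rho_0=\rho(\cdot,\beta_0)$, the functions $a>0$ and $\omega$ are smooth, $\omega(\beta_0)=0$, and the denominator is positive.*

Up to scale, (8) is the score for the weight $\omega$ in the mixture family $(1+\omega\rho_0)\,dP_0$.

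The idea behind necessity is as follows. Identity (5) makes certain quadratic functions of $\rho$ into nuisance scores, up to terms in $\rho$ and $\dot\rho$. Moving $\eta$ in the corresponding directions changes the instrument matrix $\Lambda$. Equality of mixed partial derivatives then forces the space on the right of (7) to stay fixed as $\beta$ moves along least favorable curves. One finite dimensional space must therefore contain $\rho(\cdot,\beta)$ for all $\beta$.

### 5.3. Posterior in maximum entropy models

Let $T:\mathcal Z\to\mathbb R^r$ be continuous, with $1,T_1,\dots,T_r$ linearly independent and spanning a space that contains every $W_x$. Such a $T$ exists if $\rho(z,x,\beta)=R(x,\beta)\phi(z)$ for a continuous finite dimensional $\phi$.

A *maximum entropy model* is a working likelihood
$$f(z|x,t)=\exp\{\lambda(x,t)'T(z)-\kappa(\lambda(x,t))\},\qquad k=r-q,$$
with the following properties for $t$ near $\Theta$. The values of $\lambda$ are interior to the natural parameter space. The map $\lambda$ is smooth in $t$, and it and its $t$-derivatives are continuous in $(x,t)$. The map $\eta\mapsto\lambda$ is injective with derivative of rank $k$.

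**Theorem 3.** *Consider a maximum entropy model with the prior of Section 3. Suppose that $E[|T|^2|X]$ is bounded, $I$ is nonsingular, and $\beta_0$ is interior to $\mathcal B$ and is the only solution of (1) in $\mathcal B$. Suppose that*
$$E[T|X=x]=\int T(z)f(z|x,\beta_0,\eta_0(x))\,d\nu(z), \tag{9}$$
*where $\eta_0$ takes values in a compact subset of the interior of $\mathcal E$, and that $\eta_0$ and the rows of $\Gamma$ are approximable. Then the conclusion of Theorem 1 holds, (3) holds, and*
$$\hat\beta=\beta_0-I^{-1}\frac1n\sum_iG(X_i)'\Omega(X_i)^{-1}\rho(Z_i,X_i,\beta_0).$$

Equation (9) defines $\eta_0$. The next result shows that it need not restrict the shape of the conditional distribution.

**Proposition 1.** *Suppose that $\mathcal X$ is convex and $\int e^{\lambda'T}d\nu<\infty$ for all $\lambda$. Suppose that $\gamma'\rho(\cdot,x,\beta)$ takes both signs for all $\gamma\ne0$ and $(x,\beta)\in\mathcal X\times\mathcal B$. Then there is a maximum entropy model, defined for all $\eta\in\mathbb R^k$, in which (9) has a unique solution whenever (1) holds with $\beta_0\in\mathcal B$ and $\operatorname{Var}(T|X=x)$ is finite and nonsingular.*

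### 5.4. Posterior in models that are not calibrated

Consider a working likelihood that is infinitely differentiable in $t$, with $f$ and the $t$-derivatives of $\ell$ jointly continuous. Assume that the components of $s_\eta$ are linearly independent at each $(x,t)$. Assume also that the function $M$ of Theorem 1 bounds $|\rho|^2+|\dot\rho|$ on $\mathcal X\times\mathcal B$, and that $\int M^2\sup_{\mathcal X\times\Theta}f\,d\nu<\infty$.

Let $t_0(x)=(\beta_0,\eta_0(x))$ be continuous. For $v\in\mathbb R^{d+k}$, let $F_v$ be the correctly specified DGP with parameter $t_0(\cdot)+v$, and let $\beta_v$ be its value of $\beta$.

**Theorem 4.** *Suppose that the assumptions of Theorem 1 hold under $F_v$, with $t_*=t_0+v$, for all small $v$. Suppose that for some $x_0\in\mathcal X$ the criterion is not calibrated at $F_0(\cdot|x_0)$ and $t_0(x_0)$. Then, for every $\delta>0$, there are $|v|<\delta$ and a DGP $F$ that has the same law of $X$, satisfies (1) at $\beta_v$, and has $\sup|dF/dF_v-1|<\delta$, under which one of the following holds.*

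*(a) The posterior probability of a fixed neighborhood of $\beta_v$ tends to zero in probability.*

*(b) Theorem 1 applies with $\beta_*=\beta_v$, but $A=J=I$ fails.*

*If $G(x_0)$ has rank $q$ under $F_0$, then $F$ can be chosen so that, in case (b), equal-tailed credible intervals for some linear combination of $\beta$ have limiting coverage strictly below their nominal level.*

## 6. Examples

### 6.1. Mean regression

Let $\mathcal Z=\mathbb R$ and $\rho=y-\mu(x,\beta)$, with $\partial\mu/\partial\beta\ne0$. Then $\rho$ is nondegenerate and $W_x=\operatorname{span}\{1,y,y^2\}$, so exactly one nuisance function is needed. The heteroskedastic normal model is a maximum entropy model. Theorem 3 therefore gives the conclusion of Norets (2015) for series priors and nonlinear $\mu$.

The normal model is also the only possible location family. Suppose that $\rho=y-\beta$ and that $f(y-\beta;\eta)$ is calibrated with $k=1$. Counting dimensions makes (7) an equality. By (4), $\partial_y\log f=-s_\beta$ is then a polynomial of degree at most two at $t_0$. Integrability on $\mathbb R$ forces $f(\cdot;\eta_0)$ to be normal.

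### 6.2. Linear instrumental variables

Let $z=(y_1,y_2)\in\mathcal Z=\mathbb R^{1+j}$ and $\rho=y_1-y_2'\beta_1-x_1'\beta_2$, where the exogenous regressors $x_1$ include a constant. Then $\rho$ is nondegenerate, and $W_x$ consists of all polynomials in $z$ of degree at most two. The minimal number of nuisance functions is
$$\dim W_x-2=j+(j+1)(j+2)/2.$$
It is attained by the normal model with a flexible first stage $E[Y_2|X=x]$ and a flexible covariance matrix $\operatorname{Var}(Z|X=x)$. Under the conditions of Theorem 3, its posterior reproduces inference with optimal instruments for non-normal errors. For $j=1$, the optimal instrument involves only two unknown functions, but a calibrated criterion requires four.

### 6.3. Euler equations and robust regression

Let $\mathcal Z=(0,\infty)^2$ and $\rho=\beta_1z_1z_2^{-\beta_2}-1$ with $\beta_1>0$, where $z_1$ is a gross return and $z_2$ is consumption growth. Distinct powers of $z_2$ are linearly independent, so the rank is infinite. At a zero of $\rho$, $\partial\rho/\partial\beta_1=1/\beta_1$, so $\rho$ is nondegenerate. No regular criterion is calibrated.

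Next let $\mathcal Z=\mathbb R$ and $\rho=g(y-x'\beta)$, where $x\ne0$ and $g$ is analytic and takes both signs. A solution of $g'=c_1g+c_2g^2$ with a zero vanishes identically, so $\rho$ is nondegenerate. Finite rank would make the derivatives of $g$ linearly dependent, so $g$ would be an exponential polynomial. This excludes the logistic score $\tanh u$, the pseudo-Huber score $u/\sqrt{1+u^2}$, and the Cauchy score $u/(1+u^2)$.

### 6.4. Quantiles

The function $\rho=\tau-1\{y\le\beta\}$ is not covered by Theorem 2. A direct argument shows that the identity $A_P=I_P$ fails here too, even for nonsmooth criteria such as the asymmetric Laplace likelihood. If $P$ has density $p$, then $I_P=p(\beta_0)^2/[\tau(1-\tau)]$.

**Proposition 2.** *Let $P_0$ have a continuous density that is positive at its $\tau$-quantile $\beta_0$. Suppose there is an integrable vector $s$ with $E_0s=0$ such that, for $h\equiv1$ and every $h\in C_c^\infty(\mathbb R)$, the map $t\mapsto E_0[h(Y)\ell(Y,t)]$ is twice continuously differentiable near $t_0$, with gradient $E_0[hs]$ at $t_0$. Suppose that $H_{\eta\eta}$ is positive definite under $P_0$. Then there is $h\in C_c^\infty(\mathbb R)$ such that, for small $\varepsilon$, the distribution $P=(1+\varepsilon h)P_0$ has quantile $\beta_0$ and stationary point $t_0$, but $A_P=I_P$ for at most two values of $\varepsilon$.*

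## 7. Conclusion

The robustness of heteroskedastic normal regression rests on the finite rank of its moment function. Among analytic, nondegenerate moment restrictions, finite rank is exactly what allows a regular criterion with finitely many nuisance parameters to calibrate itself. The results concern exact first order calibration. They do not determine how quickly the coverage error can shrink as $k$ grows, and they leave open the degenerate case with $q>1$.

## 8. Proofs

**Proof of Theorem 1.** Perturb $\eta_*$ by a small constant on an arbitrary measurable set in Assumption 2. This gives $E[s_\eta|X]=0$ and $H_{\eta\eta}\ge2c\,\mathrm{Id}$ almost surely, so $\Gamma$ is bounded. Perturbing $\beta_*$ gives $Es_\beta=0$. Taking $t-t_*=(u,-\Gamma'u)$ with $u$ small gives $A\ge2c\,\mathrm{Id}$. Taylor's theorem also gives $E(\ell_{t_*}-\ell_t)\le C\|t-t_*\|^2$.

Choose $\eta_n\in V_n$, and $\Gamma_n$ with rows in $V_n$, within uniform distance $a_n=o(n^{-1/4})$ of $\eta_*$ and $\Gamma$. Put $\epsilon_n^2=a_n^2+K_n\log n/n$. Then $\sqrt n\epsilon_n^2\to0$ and $\sqrt{K_n}\epsilon_n\to0$.

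*Concentration.* Shrink the convex support of $\pi_n$ toward $\eta_n$ by the factor $\epsilon_n$. The resulting set has prior probability at least $\epsilon_n^{K_n}e^{-CK_n}$. Hence
$$\Pi_n(\|t-t_*\|_\infty\le C\epsilon_n)\ge e^{-Cn\epsilon_n^2}. \tag{10}$$
Let $\mathbb G_n$ be the empirical process. Apply Lemma 2 and Markov's inequality on the balls of radius $2^j\epsilon_n$, $j\ge0$. Outside an event of probability at most $C\sqrt{K_n/n}/\epsilon_n\to0$,
$$n^{-1/2}|\mathbb G_n(\ell_t-\ell_{t_*})|\le\tfrac c2\max(\|t-t_*\|,\epsilon_n)^2\quad\text{for all }t\in\Theta_n.$$
Together with (10), this bounds the posterior probability of $\|t-t_*\|>L\epsilon_n$ by $\exp\{(C-cL^2/2)n\epsilon_n^2\}$. The bound tends to zero for large $L$.

*Expansion.* Change variables to $u=\beta-\beta_*$ and $\zeta=\eta+\Gamma_n'u\in V_n$. The Jacobian is one. For large $L'$, the posterior concentrates on the product set
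$$\mathcal R_n=\{|u|\le L\epsilon_n\}\times\{\|\zeta-\eta_*\|\le L'\epsilon_n\}.$$
On this set, $\|\zeta-\eta_*\|_\infty\le C\sqrt{K_n}\epsilon_n\to0$. Hence $\mathcal R_n$ eventually lies in the prior support.

Let $Q_n=(\mathrm{Id},-\Gamma_n)$. The $u$-gradient of $\ell$ at $u=0$ is $g_\zeta=Q_n\nabla_t\ell(\beta_*,\zeta)$. Uniformly on $\mathcal R_n$,
$$\mathbb G_n(g_\zeta-g_{\eta_*})=O_P(\sqrt{K_n}\epsilon_n),\qquad \mathbb G_n(g_{\eta_*}-\psi)=O_P(a_n),$$
by Lemma 2 and Chebyshev's inequality. Also,
$$Eg_\zeta=-E[(H_{\beta\eta}-\Gamma_nH_{\eta\eta})(\zeta-\eta_*)]+O(\epsilon_n^2)=O(\epsilon_n^2).$$
Thus $n^{-1/2}\sum_ig_\zeta(Z_i,X_i)=\mathbb G_n\psi+o_P(1)$ uniformly.

The $u$-Hessian of $\ell$ is $Q_n\nabla_t^2\ell\,Q_n'$. Its sample average is $-A+o_P(1)$ uniformly on $\mathcal R_n$, by the bound on third derivatives and the law of large numbers.

Put $h=\sqrt nu$. Between $(0,\zeta)$ and $(u,\zeta)$, the log prior density changes by at most $o(1)+CK_n|h|/\sqrt n$. The posterior density on $\mathcal R_n$ is therefore a function of $\zeta$ alone times
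$$\exp\{h'\mathbb G_n\psi-h'Ah/2+o_P(1)(1+|h|^2)\},$$
with a uniform remainder. Integrate out $\zeta$. The range of $h$ expands to $\mathbb R^d$ and $\mathbb G_n\psi=O_P(1)$, so dominated convergence gives the result. □

**Lemma 2.** *Suppose that $|g(z,x,t)-g(z,x,\tilde t)|\le M(z)|t-\tilde t|$ on $\Theta$ and that $E[M^2|X]$ is bounded. For any fixed $t_*$ with values in $\Theta$,*
$$E\sup_{t\in\Theta_n,\ \|t-t_*\|\le\delta}|\mathbb G_n(g_t-g_{t_*})|\le C\delta\sqrt{K_n}.$$

**Proof.** The vector contraction inequality of Maurer (2016) is as follows. If $|f_i(t)-f_i(\tilde t)|\le|\phi_i(t)-\phi_i(\tilde t)|$ for vector-valued $\phi_i$, then
$$E\sup_t\sum_i\sigma_if_i(t)\le\sqrt2\,E\sup_t\sum_i\xi_i'\phi_i(t),$$
where the $\sigma_i$ and the entries of the $\xi_i$ are independent random signs.

Adjoin $t_*$ to the index set, symmetrize, and apply this inequality to $g$ and to $-g$. The expectation in the lemma is at most
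$$CE\sup_t n^{-1/2}\sum_iM(Z_i)\,\xi_i'(t-t_*)(X_i).$$
The differences $t-t_*$ lie in a space of dimension at most $K_n+d+1$. With an orthonormal basis $(v_j)$ of that space, the Cauchy–Schwarz inequality bounds the display by $C\delta(\sum_jE[M^2|v_j(X)|^2])^{1/2}\le C\delta\sqrt{K_n}$. □

**Proof of Lemma 1.** Finitely many linearly independent functions have a nonsingular matrix of values at suitably chosen points $z$. Cramer's rule at those points shows that the coefficients in (4) and (5) are smooth.

(b) Differentiate (4) in $\eta$ and in $\beta$ and take expectations. The terms with derivatives of $\Lambda$ and $\Gamma$ vanish, because $E_P\rho=0$ and $E_Ps_\eta=0$. This leaves
$$H_{\beta\eta}=\Gamma H_{\eta\eta},\qquad H_{\beta\beta}=-\Lambda G_P+\Gamma H_{\eta\beta}.$$
Hence $\Gamma_P=\Gamma$, $\psi=\Lambda\rho$, $A_P=-\Lambda G_P$ and $J_P=\Lambda\Omega_P\Lambda'$. Since $E_Pm=G_P+\Omega_P\Lambda'$ and $A_P$ is symmetric, (6) follows.

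(a) Identities (4) and (5) give $E_Ps_\beta=0$ and $E_Pm=0$. By (6), the criterion is calibrated.

For the converse, let $M\ge1$ be a common square integrable bound for the functions in Section 5.1, and put $e_t=(1,\rho',s_\eta')'$. The components of $e_t$ are linearly independent near $t_0$. Define
$$h_t=-M^{-1}e_t'\,(E_0[e_te_t'/M])^{-1}(E_0e_t-E_0e_{t_0}).$$
Then $\|h_t\|_\infty\to0$ as $t\to t_0$. The measure $P_t=(1+h_t)P_0$ is a probability under which $\rho$ and $s_\eta$ have mean zero at $t$.

Fix $t$ near $t_0$. Let $g$ be continuous with $|g|\le CM$, and suppose that $E_Pg=0$ for all $P$ admitted by the definition at $t$. Let $g^\perp$ be the residual from projecting $g$ on $e_t$ in $L_2(M^{-1}dP_0)$. The function $g^\perp/M$ is bounded, and $(1+h_t+\varepsilon g^\perp/M)P_0$ is admitted for small $\varepsilon$. Hence $E_0[(g^\perp)^2/M]=0$. Continuity and full support give $g^\perp\equiv0$. Since $E_{P_t}g=0$, the coefficient on the constant vanishes, so $g\in\operatorname{span}(\rho,s_\eta)$.

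Applying this to the entries of $s_\beta$ gives (4). Calibration and (6) then give $E_Pm=0$ for all admitted $P$. Applying the argument to the entries of $m$ gives (5). □

**Proof of Theorem 2.** That (ii) implies (i) is immediate.

*Necessity.* Let $\ell$ be calibrated, and work on a small neighborhood of $t_0$. Write $\partial_j=\partial/\partial\beta_j$, $\nabla_l=\partial/\partial\eta_l$ and $s_l=\nabla_l\ell$.

Let $\mathcal S$ be the set of linear combinations of the $\rho_a$ and $s_l$ whose coefficients are smooth functions of $t$. Define $\mathcal S^+$ in the same way, with the products $\rho_a\rho_c$ as additional generators. Introduce the operators
$$D_j=\partial_j-\sum_l\Gamma_{jl}\nabla_l,\qquad L_{aj}=\sum_l(u_{aj})_l\nabla_l .$$
By (4) and (5),
$$D_j\ell=(\Lambda\rho)_j,\qquad L_{aj}\ell=\partial_j\rho_a+\rho_a(\Lambda\rho)_j-b_{aj}'\rho. \tag{11}$$
The commutator of $\nabla_l$ with $D_j$ or $L_{aj}$ involves only $\eta$-derivatives, so it maps $\ell$ into $\mathcal S$. Thus
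$$D_js_l-\nabla_l(D_j\ell)\in\mathcal S,\qquad L_{aj}s_l-\nabla_l(L_{aj}\ell)\in\mathcal S. \tag{12}$$

*Step 1: $D_j\mathcal S\subset\mathcal S^+$.* Since $\rho$ does not depend on $\eta$, (11) and (12) give $D_js_l\in\mathcal S$. Also, $D_j\rho_a=m_{aj}-\rho_a(\Lambda\rho)_j\in\mathcal S^+$ by (5). The product rule gives the claim.

*Step 2: $L_{aj}\mathcal S^+\subset\mathcal S^+$.* The operator $L_{aj}$ annihilates $\rho$ and $\rho\rho'$. By (11),
$$\nabla_l(L_{aj}\ell)=\rho_a((\nabla_l\Lambda)\rho)_j-(\nabla_lb_{aj})'\rho\in\mathcal S^+.$$
So $L_{aj}s_l\in\mathcal S^+$ by (12).

*Step 3: $D_i\mathcal S^+\subset\mathcal S^+$.* Since $m_{aj}\in\mathcal S$, Step 1 gives $D_im_{aj}\in\mathcal S^+$. The term $\rho_a((D_i\Lambda)\rho)_j$ of this derivative is itself in $\mathcal S^+$. Removing it leaves
$$\partial_i\partial_j\rho_a+\sum_e\Lambda_{je}\,\partial_i(\rho_a\rho_e)\in\mathcal S^+.$$
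Only $\Lambda$ depends on $\eta$ in this expression. Apply $L_{cj}$, use Step 2, and sum over $j$:
$$\sum_eU_{ce}\,\partial_i(\rho_a\rho_e)\in\mathcal S^+,\qquad U_{ce}=\sum_jL_{cj}\Lambda_{je}. \tag{13}$$

The $q\times q$ matrix $U$ is invertible at $t_0$. To see this, apply $\nabla_l$ to (5) and take the $P_0$-expectation at $t_0$:
$$\sum_e\Omega_{ae}\nabla_l\Lambda_{je}=-(H_{\eta\eta}u_{aj})_l .$$
Multiplying by $(u_{cj})_l$ and summing over $l$ and $j$ gives
$$(U\Omega)_{ca}=-\sum_ju_{cj}'H_{\eta\eta}u_{aj}.$$
Because $H_{\eta\eta}$ is positive definite, this matrix is singular only if some $\gamma\ne0$ satisfies $\sum_a\gamma_au_{aj}=0$ for all $j$. By (5), every entry of $\gamma'm$ would then lie in the span of $\rho$. But $E_0m=0$ gives $\Lambda(t_0)'=-\Omega_{P_0}^{-1}G_{P_0}$, so this contradicts nondegeneracy.

After shrinking the neighborhood, $U^{-1}$ is smooth. Then (13) gives $D_i(\rho_a\rho_e)=\partial_i(\rho_a\rho_e)\in\mathcal S^+$ for all $a,e$. Together with Step 1, this proves the claim.

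*Step 4.* Stack the generators of $\mathcal S^+$ in a vector $g(z,t)$. For every sufficiently small $v\in\mathbb R^d$, the integral curve $t(s)$ of $\sum_iv_iD_i$ starting at $t_0$ exists on $[0,1]$, and its $\beta$-component is $\beta_0+sv$. By Step 3,
$$\frac d{ds}g(z,t(s))=\Phi(s)\,g(z,t(s)),$$
where the continuous matrix $\Phi(s)$ does not depend on $z$. Hence $g(\cdot,t(1))$ is a constant matrix times $g(\cdot,t_0)$. The components of $\rho(\cdot,\beta)$ and $\rho\rho'(\cdot,\beta)$ therefore lie in the right side of (7) for all $\beta$ near $\beta_0$.

Choose a basis $(w_j)$ of that space and points $(z_j)$ with $w_j(z_i)=1\{i=j\}$. Each such component $\phi$ satisfies $\phi(z,\beta)=\sum_j\phi(z_j,\beta)w_j(z)$ near $\beta_0$. By analyticity, this identity holds on all of $B$. This proves (7), the lower bound on $k$, and (iii).

*Sufficiency.* The construction uses a standard fact (Brown, 1986, Theorem 3.6). For a minimal exponential family with natural parameter space $\mathbb R^r$, the mean map is a bijection onto the interior of the convex hull of the support of the statistic.

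Let $1,T_1,\dots,T_r$ be a basis of $\operatorname{span}(1,W)$. By analyticity, $W$ is spanned using only values of $\beta$ near $\beta_0$, so $T$ is $P_0$-square integrable. Its variance is nonsingular, so $E_0T$ is interior to the convex hull of $T(\mathcal Z)$. Reweight any probability with support $\mathcal Z$ by $e^{-|T|^2}$ and tilt it exponentially. This gives a probability $\nu$ with support $\mathcal Z$, all exponential moments of $T$, and $\int w\,d\nu=E_0w$ for all $w\in W$.

Consider the following equations in $w\in W$:
$$\int e^w\,d\nu=1,\qquad \int\rho(\cdot,\beta)e^w\,d\nu=0.$$
They hold at $(w,\beta)=(0,\beta_0)$. Their derivative in $w$ at that point is $w\mapsto(\int w\,d\nu,\int\rho w\,d\nu)$. Taking $w=\gamma'\rho$ and $w=\rho_1^2$ shows that this map is onto $\mathbb R^{1+q}$. The implicit function theorem gives smooth solutions $w(\beta,\eta)$, with $k=\dim W-q-1$ and linearly independent $\eta$-derivatives.

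Take $\ell=w(\beta,\eta)$. All its $t$-derivatives lie in $W$, so they have the same means under $P_0$ and $\nu$. Thus $E_0s_\eta=0$, and $H_{\eta\eta}$ equals the positive definite Fisher information under $\nu$. By Lemmas 3 and 1, $\ell$ is regular and calibrated.

*The scalar case without nondegeneracy.* Let $\ell$ be calibrated. Suppose first that there are values of $\beta$ arbitrarily close to $\beta_0$ at which some entry of $\dot\rho$ is outside $\operatorname{span}(\rho,\rho^2)$. Apply the necessity argument at $t=(\beta,\eta_0)$ and the distribution $P_t$ from the proof of Lemma 1. It gives finite rank.

Otherwise, $\partial_j\rho=\alpha_j(\beta)\rho-\lambda_j(\beta)\rho^2$ near $\beta_0$. The coefficients are smooth because $\rho$ and $\rho^2$ are linearly independent there. Along the segment $\beta_0+sv$, this is a Bernoulli equation. Its solution is (8), with
$$a(s)=\exp\int_0^sv'\alpha,\qquad \omega(s)=\int_0^s a\,v'\lambda .$$
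The denominator cannot vanish because $\rho$ is finite.

Conversely, the sufficiency argument did not use nondegeneracy. If (8) holds, take $k=0$, $\nu=P_0$ and $f=1+\omega\rho_0$. This is a regular working likelihood with $s_\beta=(\nabla\omega/a)\rho$ and $m=\rho\,(\nabla a)'/a$. It is calibrated by Lemma 1. □

**Lemma 3.** *Fix $x$. Consider a working likelihood for which differentiation under the integral is valid and the components of $s_\eta$ are linearly independent. Let $E_t$ denote expectation under $f(\cdot|t)$.*

*(a) The components of $(\rho,s_\eta)$ are linearly independent.*

*(b) If (4) holds at $t$, then $E_tm=0$; that is, $\Lambda=-(E_t\dot\rho)'(E_t\rho\rho')^{-1}$.*

*(c) If $W$ and all scores lie in a space of integrable functions of dimension $k+q+1$, then (4) and (5) hold.*

**Proof.** Differentiating $E_t\rho=0$ gives $E_t[\rho s_\eta']=0$ and $E_t[\dot\rho+\rho s_\beta']=0$. These imply (a) and (b).

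In (c), $E_t\rho_1^2>0$, so the mean zero elements of the space form a subspace of dimension $k+q$. By (a), this subspace is spanned by $(\rho,s_\eta)$. It contains the entries of $s_\beta$, which gives (4). A finite dimensional function space is closed under pointwise limits, so the entries of $\dot\rho$, and hence of $m$, lie in $W$. They have mean zero by (b), which gives (5). □

**Proof of Theorem 3.** Assumption 1 of Theorem 1 holds with $M=C(1+|T|)$. The functions $\rho$, $\dot\rho$, $\rho\rho'$, $\ell$ and the derivatives of $\ell$ are affine in $T$. By (9), their conditional means are the same under the DGP and under $f(\cdot|x,t_0(x))$, where $t_0=(\beta_0,\eta_0)$. Lemmas 3 and 1(b) therefore give $\psi=-G'\Omega^{-1}\rho$ and $A=J=I$ at $t_0$.

It remains to verify Assumption 2 with $t_*=t_0$. Write $\lambda_t=\lambda(X,\beta,\eta(X))$. These values lie in a compact convex set on which $\nabla^2\kappa$ is bounded above and away from zero. By (9),
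$$E(\ell_{t_0}-\ell_t)=E\big[\kappa(\lambda_t)-\kappa(\lambda_{t_0})-\nabla\kappa(\lambda_{t_0})'(\lambda_t-\lambda_{t_0})\big]\ge c\|\lambda_t-\lambda_{t_0}\|^2.$$

Let $\bar\rho_\beta=E[\rho(Z,X,\beta)|X]$. The function $\rho(\cdot,X,\beta)$ is affine in $T$ with bounded coefficients and has mean zero under $\lambda_t$. Hence $|\bar\rho_\beta|\le C|\lambda_t-\lambda_{t_0}|$. On the other hand, $\|\bar\rho_\beta\|\ge c|\beta-\beta_0|$ on $\mathcal B$. This holds near $\beta_0$ because $E[G'G]$ is nonsingular, and elsewhere by identification and compactness. So $|\beta-\beta_0|\le C\|\lambda_t-\lambda_{t_0}\|$.

Finally, injectivity, the rank condition and compactness give $|\eta-\tilde\eta|\le C|\lambda(x,\beta_0,\eta)-\lambda(x,\beta_0,\tilde\eta)|$, uniformly in $x$. Thus
$$\|\eta-\eta_0\|\le C\|\lambda_t-\lambda_{t_0}\|+C|\beta-\beta_0|,$$
and Assumption 2 follows. □

**Proof of Proposition 1.** Write $\rho=R_0(x,\beta)+R_1(x,\beta)T$. The sign condition implies that $R_1$ has rank $q$, and it persists for $\beta$ near $\mathcal B$. Vector bundles over compact convex sets are trivial, so there is a continuous $R_2(x,\beta)$ for which $(R_1',R_2')$ is invertible. By uniform approximation, $R_2$ can be taken to be polynomial.

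Let $\tau(x,\beta,\eta)$ minimize $\int\exp\{\tau'\rho+\eta'R_2T\}\,d\nu$. This function of $\tau$ has a positive definite Hessian and, by the sign condition, tends to infinity along every ray. The minimizer therefore exists and is unique. It has the required smoothness by the implicit function theorem.

Put $\lambda=R_1'\tau+R_2'\eta$. The first order condition for $\tau$ is the moment restriction, and $\eta$ can be recovered linearly from $\lambda$. This defines a maximum entropy model.

By the mean value fact used in the proof of Theorem 2, a unique $\lambda_0$ matches $E[T|X=x]$. Decompose $\lambda_0=R_1'\tau_0+R_2'\eta_0$ at $(x,\beta_0)$. By (1), $\tau_0$ solves the first order condition. Hence $\lambda_0=\lambda(x,\beta_0,\eta_0)$. □

**Proof of Theorem 4.** Take $\delta$ small. Both cases use the same perturbation.

Fix $v$ and evaluate all functions at $t=t_0+v$. Let $g(z,x)$ be continuous, with $|g|\le CM$ and $E_v[g|X=x]=0$. Suppose that $g(\cdot,x_1)\notin\operatorname{span}(\rho,s_\eta)$ for some $x_1$. For each $x$, let $g^\perp$ be the residual from projecting $g$ on $(1,\rho,s_\eta)$ in $L_2(M^{-1}f\,d\nu)$. The projection coefficients are continuous in $x$, by Lemma 3(a) and dominated convergence. So $h=g^\perp/M$ is bounded.

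For small $\varepsilon$, define $dF=(1+\varepsilon h)\,dF_v$. This DGP has the same law of $X$, and
$$E_F[\rho|X]=0,\qquad E_F[s_\eta|X]=0,\qquad E_F[g|X]=\varepsilon E_v[(g^\perp)^2/M\,|X]. \tag{14}$$
The last conditional expectation is nonnegative everywhere and positive near $x_1$. Put $b=E_v[hs_\beta]$. For small $\varepsilon$, Assumption 2 under $F_v$ and Taylor's theorem give
$$E_F(\ell_{\tilde t}-\ell_t)\le-\tfrac c2\|\tilde t-t\|^2+\varepsilon b'(\tilde\beta-\beta_v)\quad\text{for all }\tilde t. \tag{15}$$

*Case 1: (4) fails at $(x_1,t_0(x_1)+v)$ for some $x_1$ and $|v|<\delta$.* Let $g$ be an entry of $s_\beta$ for which it fails, and take $\varepsilon>0$. Then $b\ne0$. A small move of $\beta_v$ in the direction $b$ gives a point $t_1$ with $E_F(\ell_{t_1}-\ell_t)=3\xi>0$.

The expected gain is at least $2\xi$ on a uniform neighborhood of $t_1$. That neighborhood has prior mass $e^{-o(n)}$, as in (10). By (15), the expected gain is at most $\xi$ whenever $|\tilde\beta-\beta_v|\le\xi/(\varepsilon|b|)$. Lemma 2 shows that sample averages of $\ell_{\tilde t}-\ell_t$ converge to their means uniformly on $\Theta_n$. This proves (a).

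*Case 2: (4) holds at $(x,t_0(x)+v)$ for all $x$ and $|v|<\delta$.* By Lemma 1(a), (5) fails at $(x_0,t_0(x_0)+v)$ for some arbitrarily small $v$. Let $g$ be an entry of $m$ for which it fails. Lemma 3(b) shows that $g$ is continuous, bounded by $CM$, and has conditional mean zero.

Now $b=0$ by (4), so (15) gives Assumption 2 under $F$. By Lemma 1(b), $\Gamma$ is the same under $F$ and $F_v$. Hence Theorem 1 applies. By (6) and (14), $J-2A+I\ne0$, which proves (b).

If $G(x_0)$ has rank $q$, so does $\Lambda$ at $x_0$ for small $v$. Some entry of $\Lambda m$ is then outside $\operatorname{span}(\rho,s_\eta)$, and it can serve as $g$. By (6) and (14), $J-A=\varepsilon E_v[h\Lambda m]$ is a nonzero symmetric matrix. Choose $u$ and the sign of $\varepsilon$ so that $u'Ju>u'Au$. For the linear combination $(Au)'\beta$, the limiting posterior variance is $u'Au$, while the limiting sampling variance of its center is $u'Ju$. Its equal-tailed credible intervals therefore undercover. □

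**Proof of Proposition 2.** There is $h\in C_c^\infty(\mathbb R)$ with $h(\beta_0)=1$ that is $P_0$-orthogonal to $e=(1,\rho,s')'$. Otherwise, some vector $a$ would satisfy $h(\beta_0)=E_0[h\,a'e]$ for all $h\in C_c^\infty(\mathbb R)$, which fails for bounded bumps shrinking to $\beta_0$.

Under $P=(1+\varepsilon h)P_0$, the quantile and the stationary point are unchanged, and $H_P$ is affine in $\varepsilon$. For small $\varepsilon$,
$$A_P=\min_{u\in\mathbb R^k}(1,u')H_P(1,u')'$$
is therefore concave in $\varepsilon$. But $I_P=(1+\varepsilon)^2I_{P_0}$ is strictly convex. Their difference has at most two zeros. □
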